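# PHASE RETRIEVAL WITH A TRAINABLE BIAS: AN $N^{3/2}$ TRIVIALIZATION THRESHOLD AND EXACT RETRIEVAL LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does gradient flow start to learn when spurious minima disappear, or long before? We answer this question rigorously for a quadratic student with a trainable bias. The inputs are real Gaussian in dimension $N$, the teacher is noiseless and has zero bias, and the sample size satisfies $N\log^K N\le M=O(N^2)$ for an absolute constant $K$. The population loss has no spurious minima, but overfitting turns a degenerate saddle into a trap. The empirical landscape is trivial with probability $\operatorname{erfc}\big(N^{3/2}/(\sqrt{30}M)\big)+o(1)$. If the bias is initialized like the other weights, gradient flow retrieves the teacher throughout this range, so the two thresholds differ by a factor $N^{1/2-o(1)}$ or more. If the initial bias is standard Gaussian, then with high probability retrieval occurs exactly when the landscape is trivial, and at the critical scale the retrieval time has an explicit heavy-tailed limit law. For that initialization, two reflection augmentations that are equivalent without a bias move the retrieval threshold to at most $N\log^K N$ and to order $N^2$, respectively. The unaugmented results also apply to bias-free phase retrieval in which one input coordinate, orthogonal to the teacher, is a random sign.

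## 1 INTRODUCTION

A nonconvex learning problem has two natural sample thresholds. At the *trivialization* threshold, the training loss loses its last spurious minimum. At the *retrieval* threshold, randomly initialized gradient flow starts to find the target. Landscape analysis computes the first, so its value as a theory of learning depends on how far below it the second lies.

Phase retrieval is the usual test case. With Gaussian inputs and no bias, $O(N\log N)$ samples trivialize the landscape (Cai et al., 2023, following Sun et al., 2018), and $N\operatorname{polylog}N$ samples give fast convergence from a random start (Chen et al., 2019). A truncated activation and small initialization reduce this to $O(N)$ (Kovačević et al., 2026). Statistical physics predicts retrieval before trivialization (Sarao Mannelli et al., 2019; 2020; Maillard et al., 2026), but finite-size effects make the prediction hard to test (Bonnaire et al., 2025). Montanari & Wang (2026) rigorously locate a Hessian instability along training and leave its link to eventual retrieval open.

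Anonymous (2026) approached the question by reflecting each input across the teacher axis, which confines spurious minima to zero overlap. Their mean-field analysis and simulations indicate that retrieval occurs when the initial overlap exceeds a value $R_c$. This gives a success probability of about $\operatorname{erfc}(\sqrt{N/2}\,R_c)$, a logarithmic learning time, and thresholds that merge as $N\to\infty$. They ask whether this mechanism extends to unsymmetrized data.

Our starting point is their stability criterion. Write $\langle\cdot\rangle$ for the sample average and $y=Z^2$ for the label. A zero-overlap stationary state with preactivation $k$ is stable in the teacher direction when $3\langle yk^2\rangle^2>\langle y^2\rangle\langle k^4\rangle$. For constant $k$ this reads $3\langle Z^2\rangle^2>\langle Z^4\rangle$, and Gaussian data sit exactly at equality in the population. A student with a bias has such a state, so finite-sample effects alone decide its fate.

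Our contributions, all for a zero-bias noiseless teacher and $N\log^KN\le M=O(N^2)$, are the following.

- We show that trivialization occurs at $M\asymp N^{3/2}$, identify the scalar statistic that decides it, and compute its limiting probability.
- We show that retrieval precedes trivialization by a polynomial factor when the initial bias has variance $1/N$. When it has variance one, the two coincide dataset by dataset, and we compute the critical retrieval-time law.
- We solve two symmetrized versions. In one of them, the critical-overlap formula of Anonymous (2026) becomes a limit theorem at $M\asymp N^2$.
- We deduce that certifying the triviality of ordinary Gaussian phase retrieval with $M=o(N^{3/2})$ is at least as hard as detecting a planted Boolean direction.

A bias is known to create population-level failures for a ReLU neuron (Vardi et al., 2021), and benign population landscapes need not transfer to nonsmooth empirical losses (Wang et al., 2026). Here the loss is a polynomial and the population flow succeeds almost surely. The transfer theorem of Mei et al. (2018) does not apply because one saddle is degenerate.

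## 2 MODEL SETUP

Let $x_1,\dots,x_M$ be independent $\mathcal N(0,I_N)$ vectors and let $w^\star$ be a fixed unit vector. Put $Z_\mu=x_\mu\cdot w^\star$ and $y_\mu=Z_\mu^2$, and let $\xi_\mu\in\mathbb R^{N-1}$ be the transverse part of $x_\mu$. The student has weights $w=Rw^\star+u$, with $u\perp w^\star$, and bias $b$. With $\theta=(b,R,u)$ and $X=(1,Z,\xi)$, its preactivation, loss and dynamics are

$$h=\theta\cdot X,\qquad L(\theta)=\tfrac14\langle(h^2-y)^2\rangle,\qquad \dot\theta=-\nabla L(\theta).\tag{1}$$

We write $\alpha=M/N$, $s=\|u\|$ and $n=\|\theta\|^2$. The teacher solutions are $\pm\theta^\star=\pm(0,1,0)$, and $\pm\theta_\circ=\pm(1,0,0)$ represent the best constant predictor.

The initial weights are $w_0\sim\mathcal N(0,I_N/N)$. The independent initial bias is either **small**, $b_0\sim\mathcal N(0,1/N)$, or **unit**, $b_0\sim\mathcal N(0,1)$. Throughout, $N\to\infty$ with

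$$N\log^KN\le M=O(N^2),\tag{2}$$

where $K$ is a sufficiently large absolute constant. "With high probability" (w.h.p.) means with probability tending to one.

A landscape is *trivial* if every critical point other than $\pm\theta^\star$ has a negative Hessian eigenvalue. We denote the probability of this by $P_{\rm triv}$, and the probability that the flow converges to $\pm\theta^\star$ by $P_{\rm ret}$.

### 2.1 Population flow and the effective potential

The population loss is $\bar L=\frac14(3n^2-2b^4-2n-4R^2+3)$. Its flow and Hessian are

$$\dot b=b(1-3n+2b^2),\qquad \dot R=3R(1-n),\qquad \dot u=u(1-3n),\tag{3}$$

$$\nabla^2\bar L=(3n-1)I+6\theta\theta^\top-6b^2e_be_b^\top-2e_Re_R^\top,\tag{4}$$

where $e_b,e_R$ are the coordinate vectors of $b,R$.

**Proposition 1.** *The only local minima of $\bar L$ are $\pm\theta^\star$, and the population flow converges to one of them whenever $R_0\ne0$. If $R_0=0$ and $b_0\neq0$, it converges exponentially to $\operatorname{sgn}(b_0)\theta_\circ$.*

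The point $\theta_\circ$ is a degenerate saddle: along the valley $b^2=1-3R^2$, $u=0$, we have $\bar L=\frac12-\frac32R^4$.

A heuristic calculation shows what sampling adds. Optimizing the $N-1$ transverse weights lowers the training loss by the classical overfitting term (Takeuchi, 1976),

$$\frac1{2\alpha}\,\frac{\mathbb E(h^3-yh)^2}{\mathbb E(3h^2-y)}=\frac{1-3R^2+O(R^4)}{2\alpha}.$$

This gain peaks at $R=0$, so it pulls the student toward zero overlap. Sampling also tilts the valley by $\tau=\langle Z-Z^3\rangle$, which has variance $10/M$. The effective potential should therefore be

$$\Psi(R)\approx\text{const}+\tau R+\frac{3}{2\alpha}R^2-\frac32R^4.\tag{5}$$

Appendix B proves this expansion. The right side has a local minimum exactly when $|\gamma|<\gamma_c$, where

$$\gamma=\alpha^{3/2}\langle Z-Z^3\rangle,\qquad \gamma_c=\max_{r>0}(3r-6r^3)=\sqrt{2/3}.\tag{6}$$

## 3 RESULTS

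### 3.1 The trivialization threshold

**Theorem 1.** *Under (2), the following holds w.h.p. If $|\gamma|>\gamma_c$, the landscape is trivial. If $|\gamma|<\gamma_c$, it has exactly two spurious local minima, which are nondegenerate and lie within $O(\alpha^{-1/2})$ of $\pm\theta_\circ$. Consequently,*

$$P_{\rm triv}=\operatorname{erfc}\!\Big(\frac{N^{3/2}}{\sqrt{30}\,M}\Big)+o(1).\tag{7}$$

One extra parameter thus raises the trivialization threshold from $O(N\log N)$ to order $N^{3/2}$. The spurious minima asymptotically predict no better than a constant.

### 3.2 Retrieval before and at trivialization

**Theorem 2.** *Assume (2).*

*(a) With small initial bias, $P_{\rm ret}\to1$.*

*(b) With unit initial bias, w.h.p. the flow converges to a teacher solution if $|\gamma|>\gamma_c$ and to a spurious minimum if $|\gamma|<\gamma_c$. In particular, $P_{\rm ret}$ is also given by (7).*

In (a), the ratio of the thresholds is at least of order $\sqrt N/\log^KN$, so the gap widens with dimension. In (b), the success probability has the error-function shape found by Anonymous (2026), but the Gaussian variable behind it belongs to the dataset. The initial overlap is asymptotically irrelevant, and any fixed number of restarts gives the same outcome.

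### 3.3 The retrieval time

Let $T$ be the first time at which $|R|=0.99$.

**Theorem 3.** *Take unit initial bias and $M/N^{3/2}\to m\in(0,\infty)$. Then $\gamma$ converges in law to $\mathcal N(0,10m^2)$. On the event of retrieval,*

$$\frac T\alpha-\int_0^\infty\frac{dr}{|\gamma|-3r+6r^3}\longrightarrow0\quad\text{in probability}.\tag{8}$$

Learning therefore takes a time of order $\sqrt N$. The integral diverges like $(|\gamma|-\gamma_c)^{-1/2}$, so the limit law has a tail of order $x^{-2}$ and infinite variance. Exponential escape from a saddle gives an exponential tail instead, so learning-time statistics distinguish the two mechanisms.

### 3.4 Symmetrization and the critical overlap

Pair each input, keeping its label, with either its **axis** reflection $(Z,\xi)\mapsto(Z,-\xi)$ or its **mirror** reflection $(Z,\xi)\mapsto(-Z,\xi)$. Without a bias, both give the loss of Anonymous (2026). With a bias they have opposite effects: the first removes the overfitting term in (5), and the second removes the tilt.

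Let $\bar n(t)$ be the squared norm along the population flow started at $(b,R,s)=(b_0,0,1)$. By Proposition 1,

$$\Lambda(b_0)=\exp\Big(3\int_0^\infty(1-\bar n(t))\,dt\Big)$$

is positive and finite for $b_0\ne0$. It is the factor by which the transient multiplies a small overlap.

**Theorem 4.** *Assume (2), with $M$ the number of pairs.*

*(a) For axis-symmetrized data, $P_{\rm triv}\to1$, and $P_{\rm ret}\to1$ for either initialization.*

*(b) Take mirror-symmetrized data and unit initial bias. If $M=o(N^2)$, both probabilities tend to zero. If $M/N^2\to m\in(0,\infty)$, let $Y\sim\mathcal N\big(\frac1m,\frac2{3m}\big)$ be independent of $b_0$. Then*

$$P_{\rm triv}\to\mathbb P(Y<0)=\tfrac12\operatorname{erfc}\sqrt{\tfrac3{4m}},\qquad P_{\rm ret}\to\mathbb E\operatorname{erfc}\!\Big(\frac{\sqrt{Y_+/2}}{\Lambda(b_0)}\Big).\tag{9}$$

The last expression is $\mathbb E\operatorname{erfc}(\sqrt{N/2}\,R_c)$ with the random critical overlap $R_c=\sqrt{Y_+/N}/\Lambda(b_0)$. It strictly exceeds the limit of $P_{\rm triv}$ for every $m$. As $m\to\infty$, the retrieval limit tends to $1$ and the trivialization limit to $1/2$.

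### 3.5 Consequences for phase retrieval without a bias

Multiplying each $X_\mu$ by an independent random sign leaves $L$ unchanged. The resulting vectors have independent, centered, unit-variance coordinates: one sign and $N$ Gaussians. Thus $L$ is the ordinary phase retrieval loss for this design, with a teacher orthogonal to the sign coordinate. The small-bias initialization is the usual isotropic one. By Theorems 1 and 2(a), this bias-free, unsymmetrized problem has a polynomial gap between retrieval and trivialization.

Hiding the sign coordinate by a rotation gives a consequence for purely Gaussian data, by the quiet-planting argument of Bandeira et al. (2020).

**Corollary 1.** *Let $N\log^KN\le M=o(N^{3/2})$. Suppose an algorithm never accepts a bias-free instance that has a spurious local minimum, and accepts Gaussian instances in dimension $N+1$ w.h.p. It may be given the teacher. Then one call to it distinguishes, w.h.p., between*

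- *$M$ independent samples from $\mathcal N(0,I_N)$, and*
- *such samples with their components along a hidden direction replaced by independent random signs, each perturbed by at most $N^{-10}$.*

This detection problem is believed to be hard in the stated range. Low-degree and sum-of-squares lower bounds support that belief (Mao & Wein, 2021; Ghosh et al., 2020), although lattice methods solve the unperturbed version (Zadik et al., 2022). The reduction is unconditional, while the hardness is a conjecture.

## 4 DISCUSSION

One population loss supports three relations between retrieval and trivialization. They can be polynomially separated, they can coincide on almost every dataset, or they can occur at the same scale with different limiting probabilities. Initialization and the symmetry of the sample select among these. Each exponent comes from comparing the trap width $\alpha^{-1/2}$ with a competing scale. The tilt acts at overlap $M^{-1/6}$, which gives $N^{3/2}$. The initial overlap is $N^{-1/2}$, which gives $N^2$.

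The analysis concerns gradient flow, a single neuron and a teacher with zero bias. It does not cover fixed $\alpha$, and it does not decide whether the two thresholds coincide in the bias-free Gaussian model. Fully Boolean designs, where every coordinate can imitate a bias, are a natural next case.

### AI use statement

This paper and its proofs were written by an AI system. No numerical experiments were run.

## A UNIFORM ESTIMATES AND LOCATION OF MINIMA

**Conventions.** Put $\epsilon=\alpha^{-1/2}$, $\ell=\log N$ and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. Estimates hold w.h.p., and $O_P$ denotes boundedness in probability. The notation $\tilde O$ hides fixed powers of $\ell$. Finitely many such powers occur and none depends on $K$, so we choose $K$ to make every $\tilde O(\sqrt\epsilon)$ term $o(1)$. By (2), $M^{-1/2}=O(\epsilon^2)$. Passing to subsequences, we assume that $M/N^{3/2}$ converges in $[0,\infty]$.

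We use two standard facts. Bounded gradient trajectories of an analytic function converge (Łojasiewicz, 1984). The initial points whose limit has a negative Hessian eigenvalue form a null set (Lee et al., 2019, applied to the time-one map). Our losses are almost surely coercive, so triviality implies retrieval almost surely.

**Proof of Proposition 1.** By (3), the critical points are the origin, the sphere $\{b=R=0,\ s^2=1/3\}$, $\pm\theta_\circ$ and $\pm\theta^\star$. The origin and the sphere have negative curvature along $e_R$, and the loss decreases along the valley through $\theta_\circ$. The origin repels all nearby trajectories. Also,

$$\tfrac d{dt}\log\tfrac{|R|}s=2,\qquad \tfrac d{dt}\log\tfrac{|R|}{|b|^3}=6(n-b^2)\ge0,\qquad \tfrac d{dt}\log\tfrac{|b|}s=2b^2\ge0,$$

and coordinates that start at zero stay there. If $R_0\ne0$, the first two identities exclude the sphere and $\pm\theta_\circ$ as limits. If $R_0=0\ne b_0$, the third excludes the sphere. Convergence is then exponential because the Hessian at $\theta_\circ$, restricted to $R=0$, is $2I$. □

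**Lemma 1.** *Let $p,p'$ be fixed polynomials in $Z$, and put $g_p=\langle p\,\xi\rangle$.*

*(a) $\langle p\rangle=\mathbb Ep+\tilde O(\epsilon^2)$, $\ g_p\cdot g_{p'}=\epsilon^2(\mathbb E[pp']+o(1))$, and $\max_\mu|\xi_\mu\cdot g_p|=\tilde O(\epsilon)$.*

*(b) $\|\langle pXX^\top\rangle-\mathbb E[pXX^\top]\|=\tilde O(\epsilon)$. In particular, $\|\langle fX\rangle\|\le2\|f\|_2$ for every $f\in\mathbb R^M$, and $\|\theta\|=O(1)$ on each sublevel set $\{L\le C\}$.*

*(c) Uniformly on bounded sets, $\langle h^4\rangle\ge\mathbb Eh^4-\tilde O(\epsilon)$ and $\nabla^2L\succeq\nabla^2\bar L-\tilde O(\epsilon)I$.*

*(d) Uniformly on $\{L\le C\}$, $\partial_RL=\partial_R\bar L+o(1)$.*

*(e) Uniformly on bounded subsets of $V=\operatorname{span}(e_b,e_R,u_0)$, both $\nabla L-\nabla\bar L$ and $(\nabla^2L-\nabla^2\bar L)e_R$ are $\tilde O(\epsilon)$, and $\max_\mu|h_\mu|=O(\sqrt\ell)$.*

*Proof.* (a) The first claim follows from Chebyshev's inequality. Given the $Z_\mu$, we have $g_p\sim\mathcal N(0,\langle p^2\rangle I/M)$, which gives the second by polarization. Conditioning also on $g_p$,

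$$(\xi_\mu\cdot g_p)_\mu\overset d=\frac{\|g_p\|^2}{\langle p^2\rangle}\,(p(Z_\mu))_\mu+\|g_p\|\,\Pi G,$$

where $G$ is standard Gaussian and $\Pi$ projects orthogonally to $(p(Z_\mu))_\mu$. This gives the third.

(b) Condition on the $Z_\mu$, for which $\max_\mu|p(Z_\mu)|=\tilde O(1)$. Bernstein's inequality and a $1/4$-net of the sphere control the $\xi\xi^\top$ block. Part (a) controls the others.

(c) Let $[z]$ denote $z$ clipped to $[-\ell,\ell]$. Hoeffding's inequality on an $N^{-10}$-net gives, uniformly over unit vectors $a_1,\dots,a_4$,

$$\Big\langle\prod_{i=1}^4[a_i\cdot X]\Big\rangle=\mathbb E\prod_{i=1}^4(a_i\cdot X)+\tilde O(\epsilon).\tag{10}$$

Indeed, the net has $e^{O(N\ell)}$ points, the summands are bounded by $\ell^4$, $\max_\mu\|X_\mu\|=O(\sqrt N)$, and the clipping bias is $O(e^{-c\ell^2})$. Clipping decreases squares, and $\nabla^2L=\langle(3h^2-y)XX^\top\rangle$. So (10) and (b) give (c).

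(d) We have $\partial_RL=\langle Zh^3\rangle-\langle Z^3h\rangle$, and (a) handles the second term. Put $z=h/\|\theta\|$. By (b) and (10) with $a_3=a_4=e_b$, we have $\langle z^2-[z]^2\rangle=\tilde O(\epsilon)$. Since $|z^3-[z]^3|\le\frac32|z|(z^2-[z]^2)$, Cauchy–Schwarz gives

$$\|\theta\|^3\langle|Z|\,|z^3-[z]^3|\rangle\le\tilde O(\sqrt\epsilon)\,\|\theta\|\langle h^4\rangle^{1/2}=o(1).$$

Now apply (10), noting that $[Z_\mu]=Z_\mu$ for every sample.

(e) On $V$, both differences are polynomials in three coordinates. Their vector coefficients are centered averages with mean squared norm $O(N/M)$, so Markov's inequality applies. The last claim is a Gaussian maximum bound. □

From $h^2+hh'+h'^2\ge\frac14(h-h')^2$ and (b), all $\theta,\theta'$ satisfy

$$(\nabla L(\theta)-\nabla L(\theta'))\cdot(\theta-\theta')\ge\tfrac14\|h-h'\|_4^4-4\|\theta-\theta'\|^2.\tag{11}$$

If $\bar\theta(t)$ is a bounded population trajectory in $V$, then $D=\|\theta-\bar\theta\|$ therefore obeys

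$$D\dot D\le-\tfrac14\|h-\bar h\|_4^4+4D^2+\tilde O(\epsilon)D.\tag{12}$$

Hence $D(0)=o(1)$ implies $D=o(1)$ on bounded time intervals. The same holds for the flows restricted to $R=0$.

The next lemma tests the radial and teacher directions, in the spirit of Cai et al. (2023).

**Lemma 2.** *For $C,\eta>0$ there is $c>0$ such that w.h.p. the following holds whenever $L(\theta)\le C$ and $\|\nabla L(\theta)\|\le c$.*

*(i) If $\partial_R^2L(\theta)\ge0$, then $\theta$ is within $\eta$ of $\pm\theta_\circ$ or $\pm\theta^\star$.*

*(ii) If $L(\theta)\le\frac12-\eta$, then $\theta$ is within $\eta$ of $\pm\theta^\star$.*

*Proof.* Otherwise take counterexamples, on datasets satisfying Lemma 1, with $N\to\infty$, $\nabla L\to0$ and $(b,R,s)$ convergent. In the limit put $q=n+2R^2$.

Then $\langle yh^2\rangle\to q$, and $\theta\cdot\nabla L\to0$ gives $\langle h^4\rangle\to q$. Thus $4L\to3-q$ and $\partial_R^2L\to3(q-1)$. So $q\ge1$ in case (i), and $q>1$ in case (ii). Lemma 1(c,d) gives

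$$q\ge3n^2-2b^4,\qquad R(1-n)=0.$$

If $R=0$, then $n\ge1$ and $n\ge3n^2-2b^4\ge n^2$, forcing $n=b^2=1$. If $n=1$, then $R^2+b^4\ge1=R^2+b^2+s^2$, forcing $s=0$ and $b^2\in\{0,1\}$. The limit is therefore $\pm\theta^\star$ or $\pm\theta_\circ$. The latter has $q=1$, so both cases give a contradiction. □

By (4) and Lemma 1(c), $L$ is strongly convex on a fixed ball around each teacher solution. That ball contains no other critical point and lies in the teacher's basin. Every critical point has $4L=\langle y^2\rangle-\langle h^4\rangle\le4$. Hence all other critical points with positive semidefinite Hessian lie within $o(1)$ of $\pm\theta_\circ$. Since $L$ is even, it suffices to study $\theta_\circ$.

A symmetrized dataset is the union of two Gaussian datasets. By averaging, Lemma 1(b–e), (11), (12), Lemma 2 and the preceding paragraph also hold for both symmetrized losses.

## B THE EFFECTIVE POTENTIAL

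Write $v=(b,u)$, $v_\circ=(1,0)$ and $X_\perp=(1,\xi)$. For a small absolute constant $\delta_0$, (4) and Lemma 1(c) give

$$\nabla_v^2L\succeq I\quad\text{on}\quad\mathcal U=\{|R|\le\delta_0,\ \|v-v_\circ\|\le\delta_0\}.$$

Let $\nu(R)$ minimize $L(R,\cdot)$ over this ball, and set $\Psi(R)=L(R,\nu(R))$. Put

$$\chi=3\langle y\rangle^2-\langle y^2\rangle,\qquad\zeta=\epsilon+|R|.$$

We write $\simeq$ for equality up to $O(\zeta^3)+o(\zeta^2)$, uniformly in $|R|\le\delta_0$, with constants independent of $\delta_0$.

**Lemma 3.** *The minimizer is interior, and $\|\nu(R)-v_\circ\|\le2R^2+O(\epsilon)$. Moreover,*

$$\partial_R^2L(R,\nu(R))\simeq6\epsilon^2+\chi,\qquad \Psi''(R)\simeq3\epsilon^2+\chi-18R^2,\tag{13}$$

$$\Psi'(0)=\tau+o(\epsilon^3+M^{-1/2}).\tag{14}$$

*Proof.* **Approximate minimizer.** Define

$$\bar b=\sqrt{1-3R^2},\quad \bar h=\bar b+RZ,\quad \phi=\bar h^3-y\bar h,\quad \tilde u=-\frac{g_\phi}{2-6R^2},\quad \tilde z=\xi\cdot\tilde u.$$

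Then $\mathbb E\phi=0$ and $\mathbb E(3\bar h^2-y)=2-6R^2$. Lemma 1(a,b) applies uniformly in $R$ by linearity. At $\tilde v=(\bar b,\tilde u)$,

$$\nabla_vL=\langle\phi X_\perp\rangle+\langle(3\bar h^2-y)X_\perp X_\perp^\top\rangle(0,\tilde u)+\langle(3\bar h\tilde z^2+\tilde z^3)X_\perp\rangle=\tilde O(\epsilon^2),$$

because the first two terms cancel to that order. Strong convexity gives $\|\nu(R)-\tilde v\|=\tilde O(\epsilon^2)$, so $\nu(R)$ is interior and smooth in $R$. By (11), the preactivations at $\nu(R)$ and $\tilde v$ differ by $\tilde O(\epsilon)$ in $\|\cdot\|_4$. Writing $\nu(R)=(b,u)$, we obtain

$$b=1+O(R^2)+\tilde O(\epsilon^2),\quad u=\tfrac12g_{y-1}+O(\epsilon|R|)+\tilde O(\epsilon^2),\quad\|\xi\cdot u\|_4=\tilde O(\epsilon).\tag{15}$$

**Curvature at fixed $v$.** Write $h=b+f$ with $f=RZ+\xi\cdot u$. Since $\mathbb E(y-1)^2=\mathbb E[y(y-1)]=2$, Lemma 1 and (15) give

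$$\langle f\rangle\simeq0,\quad\langle f^3\rangle\simeq0,\quad\langle yf\rangle\simeq\epsilon^2,\quad\langle f^2\rangle\simeq R^2+\tfrac12\epsilon^2,\quad\langle yf^2\rangle\simeq3R^2+\tfrac12\epsilon^2.$$

Expanding the stationarity equation $\langle h^3-yh\rangle=0$ and dividing by $b$ yields

$$b^2\simeq\langle y\rangle-3R^2-\tfrac12\epsilon^2.$$

Therefore $\langle yh^2\rangle=b^2\langle y\rangle+2b\langle yf\rangle+\langle yf^2\rangle\simeq\langle y\rangle^2+2\epsilon^2$. As $\partial_R^2L=3\langle yh^2\rangle-\langle y^2\rangle$, the first part of (13) follows.

**Relaxation of $v$.** Implicit differentiation gives $\Psi''=\partial_R^2L-j^\top H^{-1}j$, where

$$j=\langle Z(3h^2-y)X_\perp\rangle,\qquad H=\langle(3h^2-y)X_\perp X_\perp^\top\rangle.$$

By (15), $h^2=1+2f+\rho$ with $\|\rho\|_2+\|Z\rho\|_2=O(R^2)+\tilde O(\epsilon^2)$. Lemma 1(b) gives $\langle ZfX_\perp\rangle=(R,0)+o(\zeta)$. Hence

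$$j=\tilde j+O(\zeta^2)+o(\zeta),\qquad\tilde j=(6R,\ g_{Z(3-y)}).$$

We also have $\max_\mu|\tilde j\cdot X_{\perp,\mu}|=O(\zeta)+o(1)$, $\|h^2-1\|_2=O(\zeta)$, and $\langle(3-y)X_\perp X_\perp^\top\rangle=2I+o(1)$. It follows that $H\tilde j=2\tilde j+O(\zeta^2)+o(\zeta)$. Since $H\succeq I$ and $\mathbb E[y(3-y)^2]=6$,

$$j^\top H^{-1}j\simeq\tfrac12\|\tilde j\|^2\simeq18R^2+3\epsilon^2.$$

This proves (13).

**Tilt.** We use random signs, as Chen et al. (2019) do. The point $\nu(0)$ depends only on the pairs $(y_\mu,\xi_\mu)$. Given these, the signs of the $Z_\mu$ are independent and uniform. If $k$ is the preactivation at $(0,\nu(0))$, then

$$\Psi'(0)-\tau=\langle Z\,[(k^3-1)-y(k-1)]\rangle$$

is conditionally centered. By (15), $\|k-1\|_4=\tilde O(\epsilon)$, and $\|f\|_6^6\le\sqrt M\|f\|_4^6$ for every vector $f$. The conditional variance is thus $\tilde O(\epsilon^2/M+\epsilon^6/\sqrt M)$. Chebyshev's inequality gives (14). □

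**Proof of Theorem 1.** Critical points in $\mathcal U$ correspond to zeros of $\Psi'$. By the Schur complement formula, their Hessian is positive definite if $\Psi''>0$ and has a negative eigenvalue if $\Psi''<0$. For $\delta_0$ small, (13) gives

$$|\Psi''(R)-3\epsilon^2-\chi+18R^2|\le\epsilon^2+R^2.\tag{16}$$

Since $\chi=O_P(M^{-1/2})$, we can have $\Psi''\ge0$ only where $|R|=O_P(\epsilon)$.

We have $\mathbb E(Z-Z^3)^2=10$, so $\gamma=\sqrt{10}\,(M/N^{3/2})\,G_N$ with $G_N$ asymptotically standard Gaussian.

If $M/N^{3/2}\to\infty$, then $|\gamma|\to\infty$ in probability. Wherever $\Psi''\ge0$ we get $\Psi'=\tau(1+o(1))\ne0$, so the landscape is trivial.

If $M=O(N^{3/2})$, then $\chi=o(\epsilon^2)$, and Lemma 3 gives

$$\epsilon^{-3}\Psi'(\epsilon r)=\gamma+3r-6r^3+o(1)\tag{17}$$

in $C^1$ on bounded intervals. The cubic has exactly one zero with nonnegative derivative when $|\gamma|<\gamma_c$. That zero is simple and has $|r|<1/\sqrt6$. There is no such zero when $|\gamma|>\gamma_c$. The limit law of $|\gamma|$ has no atom at $\gamma_c$, so these conclusions transfer to $\Psi'$ w.h.p.

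Finally, $|\gamma|>\gamma_c$ is equivalent to $|G_N|>N^{3/2}/(\sqrt{15}M)$, which gives (7). □

**Proof of Corollary 1.** Append a fresh Gaussian coordinate $Z$ to each sample and use the label $Z^2$. In the first case this is a Gaussian instance, which is accepted w.h.p.

In the second case, before perturbation, the loss is $L$ up to a rotation, and $\gamma=o(1)$. By (17) and strong convexity in $v$, we have $L\ge\Psi(0)+c\epsilon^4$ on the boundary of $\mathcal U\cap\{|R|\le\epsilon/\sqrt6\}$. The perturbation changes the loss on $\mathcal U$ by $O(N^{-8})=o(\epsilon^4)$. An interior local minimum with loss $\frac12+o(1)$ survives, so the instance is rejected. □

## C RETRIEVAL DYNAMICS

### C.1 Unit initial bias: proof of Theorem 2(b)

Triviality implies retrieval, so we may assume $M=O(N^{3/2})$. By dominated convergence and symmetry, fix $b_0>0$. Restrict to the event that $|\gamma|\le\Gamma$ and $\big||\gamma|-\gamma_c\big|\ge1/\Gamma$, whose probability is near one for large $\Gamma$.

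**Arrival at the valley.** On the ball of radius $\delta$ around $\theta_\circ$, Lemma 1(c) gives $\nabla^2L\succeq-C_0\delta I$ with $C_0$ absolute. Fix $\delta\le\delta_0$ with $5C_0\delta\le1/10$.

Let $\theta^0(t)$ be the gradient flow of $L$ restricted to $R=0$, started at $(b_0,0,u_0)$. By (12) and Proposition 1, it is within $\delta/4$ of $\theta_\circ$ at some fixed time $t_0$. Its distance to $(0,\nu(0))$ then decreases, so it stays within $\delta/2$ of $\theta_\circ$.

This curve solves $\dot\theta^0=-\nabla L(\theta^0)+Fe_R$, where $F=\langle Z(k^3-yk)\rangle$ and $k$ is its preactivation. It is independent of the signs of the $Z_\mu$. Its loss decreases, so $\langle k^4\rangle=O(1)$ and $\langle k^6\rangle=O(\sqrt M)$. The conditional second moment of $F(t)$ is therefore $\tilde O(M^{-1/2})$. With $t_1=t_0+5\ell$, Markov's inequality gives $\int_0^{t_1}|F|=\tilde O(M^{-1/4})$.

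The distance $D=\|\theta-\theta^0\|$ satisfies $\dot D\le4D+|F|$ before $t_0$. Afterwards it satisfies $\dot D\le C_0\delta D+|F|$ as long as $D\le\delta/2$. Since $D(0)=|R_0|=\tilde O(N^{-1/2})$,

$$\sup_{t\le t_1}D\le N^{1/10}\,\tilde O(M^{-1/4})=o(\epsilon),$$

where we used $M^{-1/4}/\epsilon=O(N^{-1/8})$. Thus $R=o(\epsilon)$ up to $t_1$, and $\theta\in\mathcal U$ on $[t_0,t_1]$.

**Motion along the valley.** Define the excess loss $\mathcal E(R,v)=L(R,v)-\Psi(R)$. On $\mathcal U$, strong convexity gives

$$\tfrac12\|v-\nu(R)\|^2\le\mathcal E\le\tfrac12\|\nabla_vL\|^2.$$

Along the flow,

$$\dot{\mathcal E}=-\|\nabla_vL\|^2-\partial_R\mathcal E\,(\partial_R\mathcal E+\Psi')\le-2\mathcal E+\tfrac14\Psi'^2.$$

For $t\ge t_1$, until the flow leaves $\mathcal U$, it follows that

$$\mathcal E(t)\le O(N^{-10})+\tfrac18\sup_{[t_0,t]}\Psi'(R)^2.\tag{18}$$

By (16), this is at most $7\delta_0^6$. So the flow can leave $\mathcal U$ only through $|R|=\delta_0$.

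Since $\mathcal E\ge0$, Taylor's theorem in $R$ gives, whenever $(R\pm x,v)\in\mathcal U$ and $x>0$,

$$|\partial_R\mathcal E|\le\frac{\mathcal E}x+\frac x2\sup_{|R'-R|\le x}|\partial_R^2\mathcal E(R',v)|.\tag{19}$$

Here $\partial_R^2\mathcal E=3(n+2R^2-1)-\Psi''+o(1)$. It is bounded on $\mathcal U$, and it is $o(1)$ within $o(1)$ of $\theta_\circ$.

Fix $A\ge1$. Until $|R|$ reaches $A\epsilon$, (17) and (18) give $\mathcal E=O(\epsilon^6)$. Taking $x=B\epsilon^3$ in (19), with $B$ arbitrarily large, shows that $\partial_R\mathcal E=o(\epsilon^3)$. Therefore $r=R/\epsilon$ obeys

$$\alpha\,\dot r=-(\gamma+3r-6r^3)+o(1),\qquad r(t_1)=o(1),\tag{20}$$

with an error that is uniform in time.

If $|\gamma|<\gamma_c$, this vector field points inward at $r=\pm1/\sqrt6$. The flow stays between these values forever and converges to the only critical point there, which is the spurious minimum. If $|\gamma|>\gamma_c$, Theorem 1 gives retrieval. □

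### C.2 Retrieval time: proof of Theorem 3

Continue with $|\gamma|>\gamma_c$. Since $t_1=o(\alpha)$, (20) shows that $|R|$ reaches $A\epsilon$ at time

$$\alpha\Big(\int_0^A\frac{dr}{|\gamma|-3r+6r^3}+o(1)\Big).$$

We show that the remaining time is at most $C\alpha/A^2+O(1)$, with $C$ independent of $A$.

Integrating (16) gives, once $|R|/\epsilon$ is large,

$$|\Psi'(R)|\ge|R|^3,\qquad R^4\le\Psi(0)-\Psi(R)\le2R^4.$$

For all $|R|\le\delta_0$ it gives $\Psi(0)-\Psi(R)\le2R^4+C\epsilon^4$.

The quantity $W=\Psi(0)-L(\theta)$ increases, and it is at least $A^4\epsilon^4/2$ when $|R|$ first equals $A\epsilon$. For large $A$, it follows that $R^4\ge W/4$ from then until $|R|=\delta_0/2$. During this period, (19) with $x=\sqrt{\mathcal E}$ gives $|\Psi'|\le|\partial_RL|+C\sqrt{\mathcal E}\le C\|\nabla L\|$. Hence

$$\dot W=\|\nabla L\|^2\ge cR^6\ge c'W^{3/2}.$$

So $|R|$ reaches $\delta_0/2$ within time $C/(A\epsilon)^2$.

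At that time $W\ge\delta_0^4/16-7\delta_0^6>0$. As $\Psi(0)=\frac12+o(1)$, the loss is below $\frac12$ by a constant. By Lemma 2(ii), the gradient is bounded below until $|R|=0.99$, which takes time $O(1)$. Letting $N\to\infty$ and then $A\to\infty$ proves (8). □

### C.3 Small initial bias: proof of Theorem 2(a)

Let $\bar\theta(t)$ be the population flow from $(0,0,u_0)$. Its squared norm $\bar n$ decreases from $1+o(1)$ to $1/3$, and (3) gives $\int_0^\infty(3\bar n-1)\,dt\le1$. Set $\eta=\ell^{-3}$. Call a trajectory *confined* as long as $t\le\ell$ and it has remained within $\eta$ of $\bar\theta$.

**Linearization.** For a confined trajectory put $d=h-\bar h$. Integrating (12) gives $\int\|d\|_4^4\le C\ell\eta^2$, and hence $\int\|d\|_4^2\le C\ell\eta$.

The difference $\Delta$ of two confined trajectories solves $\dot\Delta=-\mathcal H\Delta$, where

$$\mathcal H=\langle(h^2+hh'+h'^2-y)XX^\top\rangle$$

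is the average Hessian on the segment joining them. By (4) and Lemma 1(c), its $v$-block is at least $(3\bar n-1-C\eta)I$. Also,

$$\mathcal He_R=\nabla^2L(\bar\theta)e_R+\big\langle Z\,[3\bar h(d+d')+d^2+dd'+d'^2]\,X\big\rangle.$$

By Lemma 1(b,e), the first term is $3(\bar n-1)e_R+\tilde O(\epsilon)$, and the second has norm at most $C\ell(\eta+\|d\|_4^2+\|d'\|_4^2)$. So there is a function $\omega\ge0$ with $\int\omega\le C\ell^2\eta=o(1)$ such that

$$|\dot\Delta_R-3(1-\bar n)\Delta_R|\le\omega\|\Delta\|,\qquad\tfrac d{dt}\|\Delta_v\|\le(1-3\bar n)\|\Delta_v\|+\omega\|\Delta\|.\tag{21}$$

The same inequalities hold for $\Delta=\theta-\bar\theta$, with an additional $\tilde O(\epsilon)$ on the right.

**Escape.** Following the coupling idea of Jin et al. (2017), take two initial points that differ only in $R_0$. Suppose both stay confined until time $\ell$. By (21), the ratio $\varrho=\|\Delta_v\|/|\Delta_R|$ starts at zero and satisfies $\dot\varrho\le\omega(1+\varrho)^2$, so it stays below one. Consequently,

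$$2\eta\ge|\Delta_R(\ell)|\ge e^{2\ell-2}|\Delta_R(0)|.$$

Given the data and $(b_0,u_0)$, the values of $R_0$ that stay confined thus lie in an interval of length $N^{-2}$. This has probability $o(1)$. So w.h.p. the flow reaches distance $\eta$ from $\bar\theta$ at a time $t_e\le\ell$. The second inequality in (21) gives $\|v-\bar v\|\le|b_0|+\eta\int\omega+\tilde O(\epsilon)=o(\eta)$ at that time. Hence $|R(t_e)|=(1+o(1))\eta$.

**Convergence.** Reset time to zero at $t_e$. Let $\hat\theta$ be the population flow from $\bar\theta(t_e)+R(t_e)e_R$, with initial coordinates $(b,R,s)=(0,R_e,s_e)$. It lies in $V$, and its explicit solution, as in Anonymous (2026), is

$$\hat R^2=\frac{R_e^2e^{6t}}Q,\qquad\hat s^2=\frac{s_e^2e^{2t}}Q,\qquad Q=1+R_e^2(e^{6t}-1)+3s_e^2(e^{2t}-1).$$

Thus $|\hat R|\asymp\min(1,\eta e^{2t})$. By time $\frac12\log(1/\eta)+O(1)$, the curve is within any prescribed constant distance of a teacher solution, and $\int|\hat R|=O(1)$ up to then.

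By (4), $\nabla^2\bar L(\hat\theta)\succeq-3(1-\hat n)I$. Lemma 1(c,e) shows that $D=\|\theta-\hat\theta\|$ obeys, while $D\le1$,

$$\dot D\le\big[3(1-\hat n)+CD\big]D+\tilde O(\epsilon).$$

The term $3(1-\hat n)$ is exactly the growth rate of $\hat R$. The ratio $\sigma=D/|\hat R|$ therefore satisfies $\dot\sigma\le C|\hat R|\sigma^2+\tilde O(\epsilon)$. It starts at $o(1)$ and so remains $o(1)$ on this interval. The flow enters the strongly convex ball around a teacher solution and converges to it. □

## D SYMMETRIZED LOSSES

**Proof of Theorem 4(a).** The axis-symmetrized loss is even in $u$ and strongly convex in $u$ on $\mathcal U$. Its critical points there have $u=0$.

On $u=0$, the loss is a polynomial in $(b,R)$ whose coefficients are within $O_P(M^{-1/2})$ of their population values. By the implicit function theorem, the reduced potential is $\frac12-\frac32R^4+O_P(M^{-1/2})$ in $C^2$. At $R=0$ we have $b^2=\langle y\rangle$, so its derivative there is $\tau+O_P(M^{-1})$.

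A nonnegative second derivative forces $|R|=O_P(M^{-1/4})$. At such points the first derivative is $\tau+O_P(M^{-3/4})$, which is nonzero w.h.p. By Lemma 2, the landscape is trivial. □

**Proof of Theorem 4(b).** *Landscape.* With $k=b+\xi\cdot u$, pair averaging as in Anonymous (2026) gives

$$4L^{\rm m}=\langle y^2\rangle(1-R^2)^2-2(1-3R^2)\langle yk^2\rangle+\langle k^4\rangle.$$

On $R=0$ this loss equals $L$. There $4\bar L\ge(n-1)^2+2$, and the value $2$ is attained only at $\pm\theta_\circ$. By Lemma 1(b,c), the global minimizers of $L(0,\cdot)$ are therefore $\pm\nu(0)$.

Let $S$ be the common value of $\langle yk^2\rangle$ and $\langle k^4\rangle$ at $\nu(0)$. Rescaling $v$ by $\sqrt{1-3R^2}$ shows that, for $R^2<1/3$,

$$\Psi^{\rm m}(R):=\min_vL^{\rm m}(R,v)=\Psi(0)+\tfrac12\kappa R^2-\tfrac14\beta R^4,$$

where, by (13),

$$\kappa=3S-\langle y^2\rangle=6\epsilon^2+\chi+o(\epsilon^2),\qquad\beta=9S-\langle y^2\rangle=6+o(1).$$

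By Lemma 2, the landscape is trivial if $\kappa<0$. If $\kappa>0$, the only nonteacher critical points with positive semidefinite Hessian are the two minima at $R=0$. A barrier then lies at $|R|=R_b:=\sqrt{\kappa/\beta}$.

Now $\chi=-\langle Z^4-6Z^2+3\rangle+O_P(1/M)$, and this Hermite polynomial has variance $24$. So $N\kappa/\beta$ converges in law to $Y$ when $M/N^2\to m$. When $M=o(N^2)$, we have $\kappa=(6+o(1))\epsilon^2$. This proves the claims about $P_{\rm triv}$.

*Dynamics.* Fix $b_0>0$ and a small $\delta>0$. The overlap satisfies

$$\tfrac d{dt}\log|R|=\langle y^2\rangle(1-R^2)-3\langle yk^2\rangle.$$

By (12), Lemma 1(b) and Proposition 1, there is a fixed $t_0$ at which $D:=\|v-\nu(0)\|\le\delta$ and $R=\Lambda(b_0)R_0e^{O(\delta)}$. Afterwards,

$$\dot D\le-D+CR^2,\qquad\tfrac d{dt}\log|R|=-\kappa+O(D+R^2).$$

Put $t_1=t_0+5\ell$. As long as $R^2\le\ell/N$, the first inequality gives $D\le\delta e^{-(t-t_0)}+C\ell/N$. Since $\kappa\ell=o(1)$, the second then keeps $R^2$ below $\ell/N$ up to $t_1$ and gives

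$$R(t_1)=\Lambda(b_0)R_0e^{O(\delta)}.$$

The derivation of (18) applies to $L^{\rm m}$. It bounds the excess loss at $t_1$ by $\tilde O(\epsilon^4/N)=o(\epsilon^4)$. If $\kappa>0$, it follows that

$$\Psi^{\rm m}(R_b)-L^{\rm m}(\theta(t_1))=\tfrac14\beta\big(R_b^2-R(t_1)^2\big)^2-o(\epsilon^4).$$

The right side is positive outside an event whose limiting probability vanishes as $\delta\to0$. When it is positive, the flow can never cross $|R|=R_b$. Below the barrier it fails. Above the barrier, its limit is almost surely a teacher solution.

Up to events of vanishing probability, retrieval is thus equivalent to $\Lambda(b_0)^2R_0^2>\kappa/\beta$. The variable $\sqrt NR_0$ is standard Gaussian and independent of $(b_0,\kappa)$, which gives (9). If $M=o(N^2)$, then $N\kappa\to\infty$ in probability and $P_{\rm ret}\to0$. □
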